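\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
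\newcommand{\Cov}{\operatorname{Cov}}

\title{A Computational Barrier for Factorized Gradient Descent in\\
Noisy Overparameterized Asymmetric Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the least-squares problem of noisy overparameterized matrix sensing is solved by factorized gradient descent, or by any algorithm whose output is a stable function of the data. The target is a $d\times d$ matrix of fixed rank $r$, the $n$ measurements are Gaussian, and the noise is small. For one surplus column and $n/d\to2r+\alpha$ with $\alpha>2$, we give an explicit formula for the smallest residual that stable algorithms attain. We then prove that the global minimum is strictly smaller whenever
\[
 2<\alpha<\alpha_c=23.85\ldots.
\]
For every width $k>r$ and $n/d\to2k+\delta$, stable algorithms leave a normalized residual of at least $c\,\delta^{4(k-r)}$, whereas the minimum is exponentially small in $1/\delta$. Gradient descent with the balancing regularizer is stable up to time $c\log d$. Over that horizon it misses the optimal value by a factor that can be arbitrarily large, even when it starts at the target. The strict gap is derived from a first-order phase transition in an auxiliary Bayesian inference problem.
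\end{abstract}

\section{Introduction}

In low-rank matrix sensing, a matrix $X^\star$ of rank $r$ is estimated from the observations
\begin{equation}
 y_i=\langle A_i,X^\star\rangle+\epsilon_i,\qquad i=1,\ldots,n.
 \label{eq:model}
\end{equation}
The usual estimator is the least-squares fit of rank at most $k$. It is sought by writing $X=LR^\top$ with $k$ columns in each factor and running gradient descent. Because $r$ is rarely known, $k$ is often larger than $r$.

Chen, Zhang and Zhang \cite{czz} analyzed this procedure with a balancing regularizer. They showed that the surplus columns occupy a null block with no linear restoring force, and that the iterates enter a ball of statistical radius around $X^\star$ at rate $O(1/t)$. Landscape theorems place all second-order critical points in a ball of the same kind \cite{mcraezhang}. Neither result says whether the optimization problem is eventually solved. As Zhang \cite{zhang2026} notes, local methods are widely believed to reach global optimality in practice, although no guarantee is known.

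Inside the statistical ball, the null block is driven by the noise alone. We show that this block contains a random optimization problem that no stable algorithm solves.

\subsection{The regularized model}

We consider the objective of \cite{czz} for square, nonsymmetric matrices:
\begin{equation}
 \min_{L,R\in\R^{d\times k}}\ \Phi_n(L,R)
 :=\frac1{2n}\sum_{i=1}^n\bigl(\langle A_i,LR^\top\rangle-y_i\bigr)^2
 +\frac18\|L^\top L-R^\top R\|_F^2 .
 \label{eq:objective}
\end{equation}
The question addressed here is the following.
\begin{quote}
When the width is overspecified and the data are noisy, how far can gradient-type methods decrease $\Phi_n$, and is that value the minimum?
\end{quote}

\subsection{Results and technical contributions}

We work with $n$ proportional to $d$. An algorithm is called stable if its output is an $o(1)$-Lipschitz function of the standardized data.

\begin{enumerate}
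\item \textbf{The exact limit of stable algorithms.}
For $k=r+1$ and $n/d\to2r+\alpha$, the best normalized residual of a stable algorithm is, in the small-noise limit, the number $\ALG(\alpha)$ in \eqref{eq:alg}. The lower bound allows the algorithm to know $X^\star$.

\item \textbf{A strict gap to the global minimum.}
For $2<\alpha<\alpha_c$, the minimum is smaller than $\ALG(\alpha)$. We construct an inference problem whose posterior mean jumps when a vanishing amount of side information is added. An exact equal-area identity shows that the jump decreases the residual faster than any stable algorithm can.

\item \textbf{An unbounded gap at every width.}
For every fixed $k>r$, the ratio between the residual of a stable algorithm and the minimum tends to infinity as $n/d$ decreases to $2k$.
\end{enumerate}

These gaps occur even where estimation is easy. For example, $r=3$, $k=4$ and $n=20d$ are the proportions of the numerical experiment in \cite{czz}. They give $\alpha=14$, and nuclear-norm minimization recovers $X^\star$ to within the order of the noise level at this sample size \cite{crpw}.

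\subsection{Related work}

For matched width, gradient descent converges linearly from a suitable initialization \cite{tu}, and the noiseless landscape has no spurious local minima \cite{ge}. For overspecified width, Zhuo et al.\ \cite{zhuo} and Chen et al.\ \cite{czz} prove sublinear convergence to the statistical radius. Xiong et al.\ \cite{xiong} study the noiseless slowdown, and St\"oger and Soltanolkotabi \cite{stoger} treat small initialization. McRae and Zhang \cite{mcraezhang} give sharp restricted-isometry conditions under which all second-order critical points are accurate. They also construct operators for which a larger width creates spurious minima, and observe this numerically for Gaussian measurements. Designed instances with exponentially many spurious minima are known for matrix completion \cite{yalcin}. We are not aware of an earlier result that separates a class of algorithms from the optimal value in Gaussian matrix sensing. Table~\ref{tab:comparison} summarizes the comparison.

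Our tools for the algorithmic limit come from spin glasses. Subag introduced Hessian descent \cite{subag1} and uniform concentration over orthogonal replicas \cite{subag2}. Building on the overlap gap property \cite{gamarnik}, Huang and Sellke \cite{hs1,hs2} determined the value attainable by Lipschitz algorithms for Gaussian Hamiltonians. The closest earlier work is that of Montanari and Subag \cite{ms}, who analyze Hessian descent for isotropic systems of random equations, obtain a differential equation of the same type as ours, and discuss its optimality. Theorem~\ref{thm:alg} adapts these ideas to the bilinear problem.

The main new step is the separation from the minimum. For Gaussian spherical Hamiltonians, such a separation can be read from the zero-temperature Parisi formula \cite{chensen}. A sum of squares is not a Gaussian field, and we know of no rigorous formula that covers our problem; see \cite{fyodorov,urbani} for related models in physics. We use instead planting \cite{aco}, Bayes-optimal overlap concentration \cite{barbier}, a convexity argument in the spirit of \cite{cmx}, and the Maxwell construction \cite{mmu}.

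\begin{table}[t]
\centering\small
\caption{Guarantees for noisy matrix sensing with overspecified width.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Reference & Object & Conclusion\\
\midrule
Zhuo et al.\ \cite{zhuo} & symmetric gradient descent & reaches the statistical radius\\
Chen et al.\ \cite{czz} & balanced gradient descent & reaches the statistical radius\\
McRae--Zhang \cite{mcraezhang} & second-order critical points & lie within the statistical radius\\
This paper & all stable algorithms & exact attainable value, and a gap to the minimum\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Organization}
Section~\ref{sec:main} contains the statements. Section~\ref{sec:reduced} isolates the null block and analyzes Hessian descent. Section~\ref{sec:master} bounds stable algorithms from below, and Section~\ref{sec:jump} constructs better points. Section~\ref{sec:proofs} assembles the proofs. The appendix contains the Bayesian calculation.

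\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_*$ for the nuclear norm. For a linear map $T$ from matrices to vectors, $\|T\|_\inj$ is the maximum of $\|T(uv^\top)\|$ over unit vectors $u,v$. Thus $\|T(Y)\|\le\sqrt{\rank Y}\,\|T\|_\inj\|Y\|$. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Constants $c,C>0$ never depend on $d$.

\subsection{Gaussian tools}
We use the following standard facts; see \cite{vershynin} for background on the first two.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} Let $g$ be a standard Gaussian vector. If $f$ is $\ell$-Lipschitz, then $\Prob(|f(g)-\E f(g)|\ge u)\le2e^{-u^2/(2\ell^2)}$. Also $\operatorname{Var}f(g)\le\E\|\nabla f\|^2$, and for a vector field $F$,
$\E(g\cdot F-\operatorname{div}F)^2\le\E\|F\|^2+\E\|\nabla F\|^2$.
\item\label{T2} The smallest singular value of an $m\times j$ standard Gaussian matrix, $m\ge j$, has mean at least $\sqrt m-\sqrt j$. If $T:\R^{d\times d}\to\R^m$ has independent $N(0,1/d)$ entries and $m=O(d)$, then $\|T\|_\inj$ has bounded moments and is at most $C$ with probability $1-e^{-cd}$.
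\item\label{T3} (Gordon \cite{gordon}.) Let $X_{ie},Y_{ie}$ be centered Gaussian processes. If $\E(X_{ie}-X_{i'e'})^2\le\E(Y_{ie}-Y_{i'e'})^2$, with equality when $i=i'$, then $\E\min_i\max_eX_{ie}\ge\E\min_i\max_eY_{ie}$.
\item\label{T4} (Gaussian channels \cite{gsv,payaro}.) Suppose that, in addition to fixed data about a random $x$, one observes each $\sqrt{\gamma_j}f_j(x)$ in independent standard Gaussian noise, with $f_j$ bounded. Let $I$ be the mutual information between $x$ and all observations. Then $\frac12\sum_j\gamma_j\E\|f_j\|^2-I$ is convex in $\gamma$. Its first and second derivatives in $\gamma_j$ are $\frac12\E\|\langle f_j\rangle\|^2$ and $\frac12\E\|\Cov(f_j)\|^2$, where $\langle\cdot\rangle$ and $\Cov$ refer to the posterior.
\end{enumerate}
We also use two deterministic facts. A Lipschitz map on a subset of Euclidean space extends to the whole space with the same constant (Kirszbraun). If a fixed number of vectors has Gram matrix within $\eps$ of a positive semidefinite matrix, then, by polar decomposition, the vectors can be moved by $O(\sqrt\eps)$ to have exactly that Gram matrix.

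\section{Model and main results}
\label{sec:main}

\subsection{Observation model}

The rank $r\ge1$, the width $k=r+s$, and the singular values $\sigma_1\ge\cdots\ge\sigma_r>0$ of $X^\star\in\R^{d\times d}$ are fixed. The entries of the $A_i$ and the variables $\epsilon_i/\sigma$ form a standard Gaussian vector $\mathcal D$. We assume
\[
 n/d\to2r+\alpha,\qquad\alpha>2s,
\]
so that there are more measurements than parameters. Define the normalized residual
\[
 \err(X)=\frac1{\sigma^2d}\sum_{i=1}^n\bigl(\langle A_i,X\rangle-y_i\bigr)^2,
 \qquad \err_{\min}=\inf_{\rank X\le k}\err(X).
\]
Every matrix has a balanced factorization. Hence
\begin{equation}
 \frac{\Phi_n(L,R)}{\inf\Phi_n}\ge\frac{\err(LR^\top)}{\err_{\min}} .
 \label{eq:ratio}
\end{equation}

\begin{definition}
An \emph{algorithm} maps $\mathcal D$ and an independent random seed to a pair $(L,R)$. It may depend on $X^\star$ and $\sigma$. It is \emph{stable} if there are a constant $M$, a sequence $\ell_d\to0$, and events of probability $1-o(1)$ on which, for each value of the seed, the output has norm at most $M$ and is $\ell_d$-Lipschitz in $\mathcal D$.
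\end{definition}

No bound on running time is imposed. A fixed number of gradient steps has $\ell_d=O(d^{-1/2})$.

\subsection{Main results}

For $\alpha>2$, let $x_*\in(0,1)$ solve $\alpha x_*(1+x_*)=4$, and set
\begin{equation}
 \ALG(\alpha)=\alpha\,\frac{(1-x_*)^3}{1+x_*}\,
 \exp\left(\int_0^{x_*}\frac{6\alpha x(1-x)}{4-\alpha x^2(3-x)}\,dx\right).
 \label{eq:alg}
\end{equation}
Below, $\sigma_0$ depends on the fixed parameters, but not on $d$ or on the algorithm.

\begin{theorem}[Exact limit of stable algorithms]
\label{thm:alg}
Let $k=r+1$, $\alpha>2$ and $\eps,C_0>0$. There is $\sigma_0>0$ such that the following hold for each $0<\sigma\le\sigma_0$.
\begin{enumerate}[label=(\alph*)]
\item Every stable algorithm has $\err(LR^\top)\ge\ALG(\alpha)-\eps$ with high probability.
\item Some stable algorithm has $\err(LR^\top)\le\ALG(\alpha)+\eps$ with high probability. The same value is reached in polynomial time from the data, $\sigma$, and any rank-$r$ matrix $\widehat X$ with $\|\widehat X-X^\star\|\le C_0\sigma$.
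\end{enumerate}
\end{theorem}

Let $x_c=0.1463\ldots$ be the root of $1-6x-6x^2+2x^3$ in $(0,1)$, and put
\[
 \alpha_c=\frac4{x_c(1+x_c)}=23.85\ldots.
\]

\begin{theorem}[Strict gap]
\label{thm:gap}
Let $k=r+1$ and $2<\alpha<\alpha_c$. There are $\gamma=\gamma(\alpha)>0$ and $\sigma_0>0$ such that, for each $0<\sigma\le\sigma_0$, with high probability
\[
 \err_{\min}\le\ALG(\alpha)-\gamma .
\]
\end{theorem}

\begin{theorem}[Unbounded gap at every width]
\label{thm:width}
For each $s\ge1$ there is $c_s>0$ with the following property. Let $k=r+s$ and $n/d\to2k+\delta$ with $0<\delta\le1$. There is $\sigma_0>0$ such that, for each $0<\sigma\le\sigma_0$ and every stable algorithm, with high probability
\[
 \err(LR^\top)\ge c_s\delta^{4s},\qquad \err_{\min}\le20s\,e^{-s/(3\delta)} .
\]
\end{theorem}

\begin{corollary}[Gradient descent]
\label{cor:gd}
Run gradient descent on \eqref{eq:objective} with a sufficiently small constant step size $\eta$. Let the initial point be bounded and independent of $\mathcal D$; it may depend on $X^\star$. For each sufficiently small $\sigma>0$, with high probability,
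\[
 \Phi_n(L_t,R_t)\ge\Lambda\,\inf\Phi_n\qquad\text{for all }t\le c\,\eta^{-1}\log d .
\]
Here $\Lambda=\Lambda(\alpha)>1$ in the setting of Theorem~\ref{thm:gap}, and $\Lambda=c_s\delta^{4s}e^{s/(3\delta)}/(20s)$ in that of Theorem~\ref{thm:width}.
\end{corollary}

\begin{remark}
The gap is caused by the surplus columns. For $k=r$, Lemma~\ref{lem:reduction} gives $\err_{\min}=\alpha+O(\sigma)+o(1)$, and one linear least-squares step attains this value. The gap concerns optimization and not the order of the estimation error: by the same lemma, every matrix of rank at most $k$ with bounded $\err$ is within $O(\sigma)$ of $X^\star$.
\end{remark}

\section{Reduced geometry and limiting dynamics}
\label{sec:reduced}

\subsection{Reduction to the null block}

By rotation invariance, take $X^\star=\diag(\Sigma,0)$ with $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$. Put $\cA(X)=d^{-1/2}(\langle A_i,X\rangle)_i$ and $\xi=d^{-1/2}(\epsilon_i/\sigma)_i$, so that $\err(X)=\|\cA(X-X^\star)/\sigma-\xi\|^2$. Let $\cT$ be the space of matrices whose lower right $(d-r)\times(d-r)$ block vanishes. A matrix of rank at most $k$ with invertible upper left block has the form
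\begin{equation}
 X_\sigma(H,Y)=X^\star+\sigma H+\sigma\diag\bigl(0,\ Y+\sigma H_{21}(\Sigma+\sigma H_{11})^{-1}H_{12}\bigr),
 \label{eq:chart}
\end{equation}
with $H\in\cT$ and $\rank Y\le s$, and conversely. The matrix $\sigma Y$ is its Schur complement.

Let $m=n-r(2d-r)$, and let $\Pi$ be the projection onto $\cA(\cT)^\perp\cong\R^m$. Define
\[
 y_\perp=\Pi\xi,\qquad T(Y)=\Pi\cA(\diag(0,Y)).
\]
Then $m/d\to\alpha$ and $\|y_\perp\|^2\to\alpha$ in probability. The entries of $T$ are independent $N(0,1/d)$ variables, independent of $y_\perp$ and of the rest of $\mathcal D$. When discussing $T$ we write $d$ for $d-r$, which rescales $T$ by $1+o(1)$.

\begin{lemma}
\label{lem:reduction}
Let $s\ge0$. For every $M$ there are $c,C,\sigma_0>0$ such that, with high probability, the following hold for $0<\sigma\le\sigma_0$.
\begin{enumerate}[label=(\roman*)]
\item $\|\cA(X-X^\star)\|\ge c\|X-X^\star\|$ whenever $\rank X\le k$.
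\item If $\rank X\le k$ and $\err(X)\le M$, then $X=X_\sigma(H,Y)$ with $\|H\|+\|Y\|\le C$, and $\|y_\perp-T(Y)\|\le\sqrt{\err(X)}+C\sigma$.
\item If $\rank Y\le s$, $\|Y\|\le M$, and $H\in\cT$ minimizes $\|\cA(H+\diag(0,Y))-\xi\|$, then $\sqrt{\err(X_\sigma(H,Y))}\le\|y_\perp-T(Y)\|+C\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the normalized differences $(X-X^\star)/t$, where $t=\|X-X^\star\|$. If $t\ge\sigma_r/2$, such a difference is a bounded matrix of rank at most $k$ minus a bounded multiple of $X^\star$. Otherwise $X=X_t(H,UV^\top)$ with bounded $H\in\cT$ and bounded factors $U,V$ of width $s$. Both families lie in Lipschitz images of bounded subsets of $\R^{2kd+1}$. They therefore have $\eps$-nets of size $(C/\eps)^{2kd+1}$.

Passing to a net point changes the image under $\cA$ by at most $C_1\eps$, by \ref{T2}. A fixed unit matrix has an image of norm at most $2C_1\eps$ with probability at most $(C\eps)^n$. Since $\lim n/d>2k$, a union bound with a small constant $\eps$ proves (i).

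In (ii), part (i) gives $\|X-X^\star\|\le C\sigma$, so $H$ and $Y$ are bounded. In (iii), $H$ is bounded because $\cA$ is bounded below on $\cT$, by \ref{T1} and \ref{T2}. In both cases the quadratic term in \eqref{eq:chart} has rank at most $r$, and
\[
 \sqrt{\err(X_\sigma(H,Y))}=\|\cA(H+\diag(0,Y))-\xi\|+O(\sigma).
\]
The minimum of the last norm over $H$ is $\|y_\perp-T(Y)\|$.
\end{proof}

From now on $y_\perp$ is deterministic, with $\|y_\perp\|^2\to\alpha$. A sequence of maps $T\mapsto(U,V)\in(\R^{d\times s})^2$ is called \emph{regular} if it is uniformly bounded and globally $o(1)$-Lipschitz in $\sqrt d\,T$.

\begin{lemma}
\label{lem:regular}
Suppose that every regular map has $\liminf\E\|y_\perp-T(UV^\top)\|^2\ge e$. Then, for small $\sigma$, every stable algorithm has $\sqrt{\err(LR^\top)}\ge\sqrt e-2C\sigma$ with high probability. Here $C$ is the constant of Lemma~\ref{lem:reduction} with $M=e$.
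\end{lemma}

\begin{proof}
Suppose the conclusion fails with probability bounded below along a subsequence. Intersect the failure event with the events in the definition of stability and in Lemma~\ref{lem:reduction}. Split the rows and the columns of $L$ and $R$ after the first $r$. The upper left block $X_{11}$ of $X=LR^\top$ is close to $\Sigma$. By the Cauchy--Binet formula, some $r\times r$ minor of the first $r$ rows of $L$ is bounded away from zero. After passing to a subevent and permuting columns, we may assume that it is $\det L_{11}$. Row elimination gives
\[
 \sigma Y=(L_{22}-L_{21}L_{11}^{-1}L_{12})\,(R_{22}^\top-R_{12}^\top X_{11}^{-1}X_{12}).
\]
Thus $Y=UV^\top$, where $U,V$ are bounded and $o(1)$-Lipschitz on this event.

Fix the seed and the part of $\mathcal D$ independent of $T$ so that the conditional probability of the event stays bounded below and $\|y_\perp\|^2\to\alpha$. Extend $(U,V)$ to all $T$ by Kirszbraun's theorem, and project onto a ball. The result is regular. By \ref{T1} and \ref{T2}, $\|y_\perp-T(UV^\top)\|$ has variance $o(1)$, so it exceeds $\sqrt e-C\sigma$ with high probability. This contradicts Lemma~\ref{lem:reduction}(ii).
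\end{proof}

\subsection{The limiting differential equation}

Let $s=1$. A pair $(u,v)$ has \emph{radius} $\tau$ if $\|u\|^2=\|v\|^2=\tau$, and its \emph{loss} is $\|y_\perp-T(uv^\top)\|^2$. Define
\begin{align}
 h(\tau,E)&=\max_{t\ge0}\Bigl\{2t\sqrt{2\alpha\tau}-t^2-4\sqrt{E+\tau t^2}\Bigr\}\label{eq:h1}\\
 &=\sup_{\chi>0}\Bigl\{\frac{2\alpha\tau}{1+\chi}-\frac{4\tau}\chi-\frac{\chi E}\tau\Bigr\}\qquad(\tau>0).\label{eq:h2}
\end{align}
The two forms agree because $-4\sqrt z=\sup_\chi(-\chi z/\tau-4\tau/\chi)$. The maximizer in \eqref{eq:h1} is at most $\sqrt{2\alpha\tau}$, and substituting $t=\sqrt\tau\,t'$ shows that $h$ is locally Lipschitz on $\{\tau\ge0,E>0\}$. We study
\begin{equation}
 E'(\tau)=h(\tau,E(\tau)).
 \label{eq:ode}
\end{equation}
This equation is invariant under $(\tau,E)\mapsto(c\tau,c^2E)$. Let $\bar E$ be its solution with $\bar E(0)=\alpha$, and put $w(x)=(1-x)^2(4/x^2-2\alpha)$.

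\begin{lemma}
\label{lem:ode}
The solution $\bar E$ exists on $[0,\infty)$. It decreases up to a point $\tau_*$ and increases afterwards, and $\bar E(\tau_*)=\ALG(\alpha)>0$. On $(0,\tau_*]$, the ratio $\bar E/\tau^2$ decreases from $\infty$ to $w(x_*)$.
\end{lemma}

\begin{proof}
Put $x=\chi/(1+\chi)$. The stationarity condition in \eqref{eq:h2} and the resulting value are
\[
 E=\tau^2w(x),\qquad h=\frac{2\tau(1-x)}x\bigl(\alpha x(1+x)-4\bigr).
\]
The function $w$ decreases from $\infty$ to $0$ on $(0,\sqrt{2/\alpha})$, an interval that contains $x_*$. Substitution into \eqref{eq:ode} gives
\[
 \tau\frac{dx}{d\tau}=\frac{x\,(4-\alpha x^2(3-x))}{4-2\alpha x^3},
 \qquad\text{that is,}\qquad
 \frac{d\log(\tau/x)}{dx}=\frac{3\alpha x(1-x)}{4-\alpha x^2(3-x)} .
\]
For $0<x\le x_*$ we have $4-\alpha x^2(3-x)\ge\alpha x(1-x)^2>0$. Hence $x$ increases through $x_*$ at some $\tau_*$ and cannot return, and $h$ changes sign only there. The bound $h\le2\alpha\tau$ excludes blow-up. The initial condition gives $\tau/x\to\sqrt\alpha/2$ as $\tau\to0$. Integrating, and using $x_*^2w(x_*)/4=(1-x_*)^3/(1+x_*)$, yields \eqref{eq:alg}.
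\end{proof}

\subsection{Hessian descent}

At a pair $(u,v)$ of radius $\tau$ with residual $\rho=y_\perp-T(uv^\top)$, let $\cH$ be the symmetric matrix of the quadratic form
\[
 (a,b)\mapsto\|T(av^\top+ub^\top)\|^2-2\rho\cdot T(ab^\top).
\]
One step of \emph{Hessian descent}, with parameters $\theta,M,j$, is as follows. Draw $g\sim N(0,I_{2d}/2d)$, and let $(a,b)$ be $(MI-\cH)^jg$ normalized to length $\sqrt{2\theta}$. Then rescale $u+a$ and $v+b$ to radius $\tau+\theta$.

\begin{proposition}
\label{prop:hd}
Let $E$ be a positive solution of \eqref{eq:ode} on $[\tau_0,\tau_1]$ with $\tau_0>0$, and let $\eps>0$. There are constant parameters such that the following holds with high probability over $T$. From any pair of radius $\tau_0$ and loss at most $E(\tau_0)$, Hessian descent reaches radius $\tau_1$ with loss at most $E(\tau_1)+\eps$, with probability $1-o(1)$ over its own randomness. The same is true for all data $(\widehat T,\widehat y_\perp)$ with $\|\widehat T-T\|_\inj+\|\widehat y_\perp-y_\perp\|$ below a small constant.
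\end{proposition}

\begin{proof}
First take $(u,v,\rho)$ deterministic, with $\|\rho\|^2=e$. Up to a perturbation of bounded rank and norm, $\cH$ is distributed as
\[
 \tau W^\top W-\sqrt e\begin{bmatrix}0&G\\G^\top&0\end{bmatrix},
\]
where $W\in\R^{m\times2d}$ and $G\in\R^{d\times d}$ are independent with $N(0,1/d)$ entries. The first summand is orthogonally invariant, so the two are asymptotically free \cite[Chapter~5]{agz}. The limiting spectral law $\mu$ has $R$-transform $ez+\alpha\tau/(1-2\tau z)$. For $z$ to the left of its support, the number $\chi=2\tau\int(\lambda-z)^{-1}\mu(d\lambda)>0$ therefore satisfies
\[
 2z=\frac{2\alpha\tau}{1+\chi}-\frac{4\tau}\chi-\frac{\chi e}\tau .
\]
This holds for very negative $z$, and then by analytic continuation. So the left edge of $\mu$ is at most $h(\tau,e)/2$.

On $\{\|T\|_\inj\le C\}$, each moment $\tr(\cH^l)/2d$ is $O(1/d)$-Lipschitz in $\sqrt d\,T$. A constant deviation on this event thus has probability $e^{-cd^2}$. A net of size $e^{O(d)}$ shows that the moments converge uniformly over bounded $(u,v,\rho)$, including choices that depend on $T$.

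Let $M$ exceed $2\|\cH\|_{\rm op}+1$ on the relevant compact set of values $(\tau,e)$. The ratio $\int\lambda(M-\lambda)^{2j}d\mu/\int(M-\lambda)^{2j}d\mu$ is continuous in $(\tau,e)$ and decreases in $j$ to the left edge. By compactness, for any $\eps'>0$, one value of $j$ makes it at most $(h+\eps')/2$ throughout.

Given $\cH$, quadratic forms in $g$ concentrate at their means, and the product of $(a,b)$ with any fixed bounded vector is $o(1)$. Consequently $\|u+a\|\|v+b\|=\tau+\theta+O(\theta^2)+o(1)$, and the new loss is at most
\[
 e+\theta\,h(\tau,e)+\theta\eps'+O(\theta^{3/2})+o(1).
\]
Discrete Gronwall comparison with \eqref{eq:ode} proves the claim. A small perturbation of the data changes the finitely many moments used here by a small amount, which proves the last sentence.
\end{proof}

Any pair of small radius $\tau_0$ has loss at most $\alpha+C\tau_0+o(1)$. Starting from such a pair, Hessian descent reaches any given radius $\tau$ with loss at most $\bar E(\tau)+\eps$.

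\section{Uniform control and the master recursion}
\label{sec:master}

\subsection{Uniform control of orthogonal steps}

Let $s\ge1$. A \emph{step} consists of numbers $0\le p\le p'\le1$ and bounded $s\times s$ matrices $0\preceq P\preceq P'$ and $0\preceq Q\preceq Q'$. A \emph{parent} is a triple $z=(U,V,\rho)$ with $U^\top U=P$, $V^\top V=Q$, and $\rho$ in a fixed ball of $\R^m$. A \emph{child} is a pair $a,b\in\R^{d\times s}$ with
\[
 a^\top a=P'-P,\quad b^\top b=Q'-Q,\quad a^\top U=b^\top V=0 .
\]
For independent copies $T^0,\ldots,T^K$ of $T$, set
\begin{align*}
 F^i(a,b)&=\sqrt p\,T^0(aV^\top+Ub^\top+ab^\top)+\sqrt{p'-p}\,T^i\bigl((U+a)(V+b)^\top\bigr),\\
 \cV_K(z)&=\min\frac1K\sum_{i=1}^K\|\rho-F^i(a^i,b^i)\| .
\end{align*}
The minimum is over $K$ children with $(a^i)^\top a^j=(b^i)^\top b^j=0$ for $i\ne j$. By rotation invariance, $\E\cV_K(z)=v_K(\|\rho\|)$ for a $1$-Lipschitz function $v_K$.

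Let $\hat\rho=\rho/\|\rho\|$, or any unit vector if $\rho=0$. Let $\widetilde F^i$ be $F^i$ with the component of $\sqrt p\,T^0(aV^\top+Ub^\top)$ along $\hat\rho$ removed. Define $\widetilde\cV_K$ from $\widetilde F^i$ in the same way.

\begin{lemma}
\label{lem:uniform}
For fixed $z$, both $\cV_K$ and $\widetilde\cV_K$ are $C/\sqrt{Kd}$-Lipschitz in the standardized entries of $T^0,\ldots,T^K$. Moreover, for $K\ge2$ and large $d$,
\[
 |\cV_K-\widetilde\cV_K|\le\frac{C\|T^0\|_\inj}{\sqrt K},\qquad
 \E\sup_z\bigl|\cV_K(z)-v_K(\|\rho\|)\bigr|\le C\sqrt{\frac{\log K}K}.
\]
\end{lemma}

\begin{proof}
The matrices to which $T^0$ is applied are bounded and pairwise orthogonal for different $i$. This gives the Lipschitz bounds. The first inequality is Bessel's inequality for the linear form $(a,b)\mapsto\hat\rho\cdot T^0(aV^\top+Ub^\top)$.

For the second, describe parents by $\rho$ and by orthonormal frames for $U$ and $V$. Take a net of mesh $1/K$ and size $(CK)^{Cd}$. Neighboring frames differ by rotations within $C/K$ of the identity, and these rotations carry children to children. Passing to the net therefore costs $C/K$ in expectation. By \ref{T1}, the expected maximum over the net is at most $C\sqrt{d\log K/(Kd)}$.
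\end{proof}

Now let $(U,V)$ be regular. Realize $T$ as the endpoint of a Brownian motion $(T_p)_{0\le p\le1}$, and define
\begin{gather*}
 U_p=\E[U\mid T_p],\qquad V_p=\E[V\mid T_p],\qquad\rho_p=y_\perp-T_p(U_pV_p^\top),\\
 P(p)=\E U_p^\top U_p,\qquad Q(p)=\E V_p^\top V_p .
\end{gather*}
The paths $P,Q$ are continuous and nondecreasing, so each pair $p\le p'$ determines a step.

\begin{lemma}
\label{lem:martingale}
For this step and $\iota\in\{0,1\}$, uniformly in $p\le p'$,
\[
 \E\|\iota\rho_p-(\rho_p-\rho_{p'})\|\ge\E\,v_K(\iota\|\rho_p\|)-C\sqrt{\log K/K}-o(1).
\]
\end{lemma}

\begin{proof}
Continue the Brownian motion independently $K$ times from $p$ to $p'$. Let $(a^i,b^i)$ be the resulting increments of $(U_p,V_p)$. In the $i$th continuation, $\rho_p-\rho_{p'}=F^i(a^i,b^i)$. By the martingale property and conditional independence, the expected Gram matrices are those of a parent with $K$ orthogonal children. Conditional expectation preserves the Lipschitz constant, so each Gram entry has variance $o(1)$ by \ref{T1}. The configuration is thus within $o(1)$, in $L^2$, of an exact one. Also, $\rho_p$ is bounded outside an event of probability $e^{-cd}$. Apply the uniform bound of Lemma~\ref{lem:uniform} with $\rho=\iota\rho_p$, and take expectations.
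\end{proof}

\subsection{The master recursion for one surplus column}

\begin{lemma}[Master recursion]
\label{lem:master}
Let $s=1$, $\tau=\sqrt{pPQ}$ and $\tau'=\sqrt{p'P'Q'}=\tau+\theta$. For every $\omega\in[0,1]$,
\[
 v_K(R)\ge\sqrt{1-\omega}\,R+\sqrt{\alpha\omega(\tau'^2-\tau^2)}-2\sqrt{\theta(\theta+\omega\tau)}-\frac C{\sqrt K}-o(1).
\]
\end{lemma}

\begin{proof}
We may assume $\tau'>0$. Replace $\cV_K$ by $\widetilde\cV_K$ and drop the orthogonality between children. Test the norm against $\sqrt{1-\omega}\,\hat\rho+\sqrt\omega\,e$, where $e\perp\hat\rho$ is a unit vector. It remains to bound $\E\min_{a,b}\max_eX$ from below, where
\[
 X=-\bigl(\sqrt{1-\omega}\,\hat\rho+\sqrt\omega\,e\bigr)\cdot\widetilde F^1(a,b).
\]
For two indices, put $A=a\cdot a'$, $B=b\cdot b'$, $Z=\omega\,e\cdot e'$ and $W=1-\omega$. The covariance of $\sqrt d\,X$ is
\[
 p'(W+Z)(P+A)(Q+B)-p\bigl[(W+Z)PQ+W(AQ+PB)\bigr].
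\]
With independent standard Gaussian vectors $g_1,g_2,g_3$, let
\[
 \sqrt d\,Y=\sqrt{p'Q'-pWQ}\ g_1\cdot a+\sqrt{p'P'-pWP}\ g_2\cdot b+\sqrt{\omega(\tau'^2-\tau^2)}\ g_3\cdot e .
\]
Write $x_1=(P+A)/P'$, $x_2=(Q+B)/Q'$ and $x_3=W+Z$, all in $[-1,1]$. The increment variance of $Y$ exceeds that of $X$ by
\[
 \frac{2\tau'^2}d\bigl[(1-x_1)(1-x_2)+(1-x_3)(1-x_1x_2)\bigr].
\]
This is nonnegative, and it vanishes when $(a,b)=(a',b')$. By \ref{T3},
\[
 \E\min\max X\ge\sqrt{\alpha\omega(\tau'^2-\tau^2)}-\sqrt{(P'-P)(p'Q'-pWQ)}-\sqrt{(Q'-Q)(p'P'-pWP)}-o(1).
\]
It remains to bound the sum of the last two roots. If $\tau=0$, each is at most $\tau'=\theta$. Otherwise put $\vartheta=\tau/\tau'$ and $x=\sqrt{PQ/(P'Q')}\in[\vartheta,1]$. By the Cauchy--Schwarz and AM--GM inequalities, the sum is at most $2\tau'\sqrt{(1-x)(1-W\vartheta^2/x)}$. This expression decreases for $x\ge\vartheta$, and it equals $2\sqrt{\theta(\theta+\omega\tau)}$ at $x=\vartheta$.
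\end{proof}

\begin{proposition}
\label{prop:lower}
For $s=1$, every regular map has $\liminf\E\|\rho_1\|^2\ge\ALG(\alpha)$.
\end{proposition}

\begin{proof}
Choose $0=p_0\le\cdots\le p_J=1$ so that $\tau_l=\sqrt{p_lP(p_l)Q(p_l)}$ has equal increments $\theta=O(1/J)$. Put $R_l=\E\|\rho_{p_l}\|$ and $\bar R=\sqrt{\bar E}$. Let $t_l$ be the maximizer in \eqref{eq:h1} at $(\tau_l,\bar E(\tau_l))$, and let $\varpi_l=t_l^2/\bar E(\tau_l)$. These numbers are bounded, and
\[
 \bar R'(\tau_l)=-\tfrac12\varpi_l\bar R(\tau_l)+\sqrt{2\alpha\varpi_l\tau_l}-2\sqrt{1+\varpi_l\tau_l}.
\]
Apply Lemmas~\ref{lem:martingale} and~\ref{lem:master} with $\iota=1$ and $\omega=\varpi_l\theta$. Since $K$ is arbitrary,
\[
 R_{l+1}-\bar R(\tau_{l+1})\ge\sqrt{1-\varpi_l\theta}\,\bigl(R_l-\bar R(\tau_l)\bigr)-O(J^{-2})-o(1).
\]
We have $R_0=\bar R(0)+o(1)$. Hence $R_J\ge\sqrt{\ALG(\alpha)}-O(1/J)-o(1)$ by Lemma~\ref{lem:ode}. Let $J\to\infty$.
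\end{proof}

\subsection{Arbitrary width}

\begin{proposition}
\label{prop:lowerwide}
Let $\alpha=2s+\delta$ with $0<\delta\le1$. Every regular map has $\liminf\E\|\rho_1\|^2\ge2c_s\delta^{4s}$.
\end{proposition}

\begin{proof}
In this proof $c$ and $C$ depend only on $s$, while $O(\cdot)$ may depend on the map. Let $\tau_j(p)$, $j\le s$, be the ordered singular values of $\sqrt p\,P(p)^{1/2}Q(p)^{1/2}$. They are continuous and nondecreasing, and they vanish at $p=0$. For one step, split $F=\rho_p-\rho_{p'}$ as $F_1+F_2$, where
\[
 F_1=T_p(aV_p^\top+U_pb^\top)+(T_{p'}-T_p)(U_pV_p^\top).
\]
For a parent and a child, the arguments of $(T^0,T^1)$ in $F_1$ and $F_2$ have norms $\nu_1$ and $\nu_2$ satisfying
\[
 \nu_1^2+\nu_2^2=\sum_j(\tau_j'^2-\tau_j^2),\qquad
 \nu_2^2\le\tr[(P'-P)(p'Q'-pQ)]+\tr[(p'P'-pP)(Q'-Q)] .
\]
The function $f(P,Q)=\|P^{1/2}Q^{1/2}\|_*=\frac12\inf_{Z\succ0}\tr(PZ+QZ^{-1})$ is superadditive and satisfies $\tr PQ\le f(P,Q)^2$. Since $f(P,pQ)=f(pP,Q)=\sum_j\tau_j$, it follows that $\nu_2\le\sqrt2\sum_j(\tau_j'-\tau_j)$.

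For a fixed parent, the argument of $F_1$ lies in a space of dimension at most $2sd+1$. So \ref{T2} gives $v_K(0)\ge(\sqrt\alpha-\sqrt{2s})\nu_1-C\nu_2-o(1)$. Lemma~\ref{lem:martingale} with $\iota=0$ then yields $\E\|F\|^2\ge c\delta^2\nu_1^2-C\nu_2^2-o(1)$. Furthermore, $\E[F_1\mid T_p]=0$, and $\E\|F_2\|^2\le C\nu_2^2+o(1)$ by concentration of the Gram matrices.

Choose $0=p_0\le\cdots\le p_J=1$ with equal increments of $\sum_j\tau_j$, and put $R_l^2=\E\|\rho_{p_l}\|^2$. Expanding $\|\rho_p-F\|^2$ gives
\[
 R_{l+1}^2-R_l^2\ge\sum_j\bigl(c\delta^2\tau_j(p_l)-CR_l\bigr)\bigl(\tau_j(p_{l+1})-\tau_j(p_l)\bigr)-O(J^{-2})-o(1).
\]
Let $l_j$ be the last $l<J$ with $c\delta^2\tau_j(p_l)\le CR_l$, and let $M_l=\max_{l'\ge l}R_{l'}$. Summing from any index $l'\ge l$ up to $J$, we obtain
\[
 M_l^2\le R_*^2+C\delta^{-2}M_l\sum_{j:\,l_j>l}M_{l_j},\qquad R_*^2=R_J^2+O(1/J)+o(1).
\]
Thus $M_l\le R_*+C\delta^{-2}\sum_{j:\,l_j>l}M_{l_j}$. Induction on the number of $j$ with $l_j>l$ gives $\|y_\perp\|\le M_0\le(1+C\delta^{-2})^sR_*$. Let $J\to\infty$.
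\end{proof}

\section{Points below the algorithmic limit}
\label{sec:jump}

In the first three subsections $s=1$, and steps have $p=p'=1$, $P=Q$ and $P'=Q'$. We look for a step of finite length that does better than \eqref{eq:ode}.

\subsection{An auxiliary inference problem}

Fix $0<\tau_0<S$ and $\Delta>0$, and define
\begin{gather*}
 \lambda(\tau)=S-\tau,\qquad\Theta(\tau)=\Delta+\lambda(\tau)^2,\qquad\Gamma(\tau)=\Delta+S^2-\tau^2=\Theta+2\tau\lambda,\\
 \zeta(\tau)=\frac\alpha{\Gamma(\tau)}-\frac\alpha{\Gamma_0},\qquad
 N(t)=\frac1{\lambda(\tau)}-\frac1{\lambda_0}-\tau\zeta(\tau)\quad\text{for }\tau=\tau_0+t .
\end{gather*}
A subscript $0$ denotes the value at $\tau_0$. At a parent of radius $\tau_0$, the children lie in $u^\perp\times v^\perp$, which we again identify with $\R^d\times\R^d$. In coordinates along and orthogonal to $\hat\rho$,
\[
 \sqrt d\,\widetilde F(a,b)=\bigl(a^\top Gb,\ B\phi(a,b)\bigr),\qquad
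 \phi(a,b)=\bigl(\sqrt{\tau_0}\,a,\ \sqrt{\tau_0}\,b,\ ab^\top\bigr).
\]
Here $G$ and $B$ are independent standard Gaussian matrices, and $B$ has $m-1$ rows. Note that
\begin{equation}
 \phi(a,b)\cdot\phi(a',b')=(\tau_0+a\cdot a')(\tau_0+b\cdot b')-\tau_0^2 .
 \label{eq:kernel}
\end{equation}

The \emph{planted model}, with parameters $q,\beta_1,\beta_2\ge0$, changes the law of $(G,B)$. Draw $a^0,b^0$ independently and uniformly from the sphere of radius $\sqrt{\lambda_0}$, and put $\phi^0=\phi(a^0,b^0)$. Let the rows of $B$ be independent centered Gaussian vectors with covariance
\[
 \mathsf C=(I+\phi^0\phi^{0\top}/\Delta)^{-1}=I-\phi^0\phi^{0\top}/\Gamma_0 .
\]
With independent standard Gaussian $W,g_1,g_2$, one also observes
\[
 G=\sqrt{qd}\,a^0b^{0\top}+W,\qquad h_1=\sqrt{\beta_1d}\,a^0+g_1,\qquad h_2=\sqrt{\beta_2d}\,b^0+g_2 .
\]
Let $(a^l,b^l)_{l\ge1}$ be independent posterior samples, and let $(\hat a,\hat b)$ be the posterior mean. For $\|\rho\|=\Theta_0\sqrt q$, we have $\|\rho-\widetilde F(a,b)\|^2=\mathcal R_q(a,b)$, where
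\[
 \mathcal R_q(a,b)=\bigl(\Theta_0\sqrt q-a^\top Gb/\sqrt d\bigr)^2+\|B\phi(a,b)\|^2/d .
\]

\begin{lemma}
\label{lem:bayes}
Let $q\ge0$ and $\beta>0$. There is a sequence $(\beta_1,\beta_2)\to(\beta,\beta)$ along which the variances of $a^1\cdot a^2$ and $b^1\cdot b^2$ tend to zero. On any subsequence where their means converge, they have a common limit $t\in(0,\lambda_0)$. With $\tau=\tau_0+t$,
\begin{equation}
 N(t)=\beta+qt,\qquad\E\,\mathcal R_q(\hat a,\hat b)\to\Theta(\tau)^2\bigl(q+\zeta(\tau)\bigr).
 \label{eq:fixed}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:bayes}.

\subsection{The equal-area jump}

\begin{proposition}
\label{prop:jump}
Suppose that $N'>0$ on $[0,\lambda_0)$, and that $N$ is first strictly concave and then strictly convex on this interval. Let
\[
 q_*=\min_{0<t<\lambda_0}\frac2{t^2}\int_0^tN ,
\]
let $t_*$ be a minimizer, and put
\[
 \tau_1=\tau_0+t_*,\qquad E_0=\Theta_0^2q_*,\qquad E_1=\Theta(\tau_1)^2\bigl(q_*+\zeta(\tau_1)\bigr).
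\]
\begin{enumerate}[label=(\roman*)]
\item For the step from radius $\tau_0$ to radius $\tau_1$, $\limsup_dv_K(\sqrt{E_0})\le\sqrt{E_1}+C/\sqrt K$.
\item Every positive solution of \eqref{eq:ode} on $[\tau_0,\tau_1]$ with $E(\tau_0)=E_0$ has $E(\tau_1)>E_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $D_q(t)=N(t)-qt$. The ratio defining $q_*$ tends to $N'(0)$ from below as $t\to0$, and to $\infty$ as $t\to\lambda_0$. So $t_*$ exists, and
\begin{equation}
 0<q_*<N'(0),\qquad D_{q_*}(0)=D_{q_*}(t_*)=0,\qquad\int_0^{t_*}D_{q_*}=0 .
 \label{eq:maxwell}
\end{equation}
Each $D_q'$ first decreases and then increases. Once it has passed from negative to positive values, it stays positive. In particular, $t_*$ is the largest zero of $D_{q_*}$.

\emph{Step 1: the overlap jumps.}
Let $\psi_d(q,\beta_1,\beta_2)$ be $1/d$ times the function in \ref{T4}, with $B$ as the fixed data, normalized to vanish at the origin. These functions are convex and uniformly Lipschitz. It suffices to prove (i) along subsequences on which they converge. Let $\psi(q,\beta)$ be the limit on $\beta_1=\beta_2=\beta$.

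For each $q\ge0$ and $\beta>0$, choose a value $t=t(q,\beta)$ from Lemma~\ref{lem:bayes}. By \ref{T4}, $(t^2/2,t)$ is a subgradient of $\psi$ at $(q,\beta)$. Hence $t(q,\cdot)$ is nondecreasing. Set
\[
 \Psi(t;q,\beta)=\beta t+\frac{qt^2}2-\int_0^tN .
\]
For $q=0$ we have $t=N^{-1}(\beta)$, so $\psi(0,N(t))=\Psi(t;0,N(t))$. The subgradient inequality at this point gives
\begin{equation}
 \psi(q,\beta)\ge\Psi(t;q,\beta)\qquad\text{for every }t\in[0,\lambda_0).
 \label{eq:hopf}
\end{equation}
For large $\beta$, the equation $D_q(t)=\beta$ has a unique and simple root for all $q\in[0,q_*]$. Integrating in $q$ shows that $\psi(q,\beta)=\Psi(t(q,\beta);q,\beta)$ for such $\beta$.

We claim that $t_0:=t(q,0+)$ vanishes for every $q<q_*$. Otherwise $t_0$ is a positive zero of $D_q$. Since $t(q,\beta)\ge t_0$, the root $t(q,\beta)$ then lies on the last increasing branch of $D_q$ for all $\beta>0$. Integrating in $\beta$ along this branch gives $\psi(q,0)=\Psi(t_0;q,0)$. This number is negative by the definition of $q_*$, which contradicts \eqref{eq:hopf} with $t=0$.

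By the claim and integration in $q$, we have $\psi(q,0)=0$ for $q\le q_*$. Convexity and \eqref{eq:hopf} now give
\[
 \beta\,t(q,\beta)\ge\psi(q,\beta)\ge\beta t_*-(q_*-q)\,t_*^2/2 .
\]
Let $q\uparrow q_*$ with $\sqrt{q_*-q}\le\beta\le2\sqrt{q_*-q}$. Every limit point of $t(q,\beta)$ is at least $t_*$ and is a zero of $D_{q_*}$. Thus $t(q,\beta)\to t_*$.

\emph{Step 2: orthogonal children.}
Fix such a pair $(q,\beta)$ at which $\psi(q,\cdot)$ is differentiable, so that \eqref{eq:fixed} holds along the whole subsequence. Given only $(G,B)$, draw $K$ independent posterior samples $(a^i,b^i)$. For each one, generate fresh observations $(h_1^i,h_2^i)$ with that sample as the truth. Let $(\hat a^i,\hat b^i)$ be the posterior mean given $(G,B,h_1^i,h_2^i)$. For every $i$, this reproduces the planted model.

Given all these observations, the $K$ samples are independent. By Jensen's inequality, for $i\ne j$,
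\[
 \E(\hat a^i\cdot\hat a^j)^2\le\E(a^i\cdot a^j)^2=\E\bigl\|\E[a^0a^{0\top}\mid G,B]\bigr\|^2 .
\]
The last quantity increases when side information is added. Its limit superior is therefore at most $t(q,\beta')^2$ for almost every $\beta'>0$, and so it is zero by the claim. The same holds for the $\hat b^i$. Also $\|\hat a^i\|^2$ and $\|\hat b^i\|^2$ tend to $t=t(q,\beta)$. Thus the posterior means are within $o(1)$ of $K$ orthogonal children for the step to $\tau=\tau_0+t$. By \eqref{eq:fixed}, in the planted model,
\[
 \limsup\E\widetilde\cV_K\le\Theta(\tau)\sqrt{q+\zeta(\tau)}.
\]

\emph{Step 3: removing the planting.}
The planted pair $(G,B)$ is obtained from a standard Gaussian pair by adding $\sqrt{qd}\,a^0b^{0\top}$ to $G$ and shrinking $B$ in the direction $\phi^0$. The expected Euclidean displacement is $O(\sqrt d)$. By Lemma~\ref{lem:uniform}, this changes $\E\widetilde\cV_K$ by at most $C/\sqrt K$, and so does replacing $\widetilde\cV_K$ by $\cV_K$. Finally, $v_K$ is Lipschitz in $\|\rho\|$ and in the length of the children, uniformly in $K$ and $d$. Letting $q\uparrow q_*$ proves (i).

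\emph{Step 4: comparison with the differential equation.}
Insert $\chi=2\tau\lambda/\Theta$ into \eqref{eq:h2}. Since $\Theta'=-2\lambda$ and $\Theta(1+\chi)=\Gamma$,
\begin{equation}
 \Bigl(\frac E\Theta\Bigr)'\ge\frac{2\alpha\tau}\Gamma-\frac2\lambda
 =\bigl(\Theta\,(q_*+\zeta)\bigr)'-2\lambda\,D_{q_*}'(\tau-\tau_0).
 \label{eq:compare}
\end{equation}
The equality uses $N'=\lambda^{-2}-\zeta-2\alpha\tau^2/\Gamma^2$. At $\tau_0$, the $\chi$-derivative of the expression in \eqref{eq:h2} equals $\Theta_0^2(N'(0)-q_*)/\tau_0>0$. So the inequality in \eqref{eq:compare} is strict near $\tau_0$. Integration by parts and \eqref{eq:maxwell} give
\[
 \int_{\tau_0}^{\tau_1}\lambda(\tau)\,D_{q_*}'(\tau-\tau_0)\,d\tau=\int_0^{t_*}D_{q_*}=0 .
\]
Integrating \eqref{eq:compare} proves (ii).
\end{proof}

\subsection{Placing the jump on the algorithmic trajectory}

\begin{lemma}
\label{lem:cusp}
If $2<\alpha<\alpha_c$, there are $0<\tau_0<\tau_1<\tau_*$ and $0<E_1<\bar E(\tau_1)$ such that the step from $\tau_0$ to $\tau_1$ satisfies
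\[
 \limsup_dv_K\Bigl(\sqrt{\bar E(\tau_0)}\Bigr)\le\sqrt{E_1}+C/\sqrt K .
\]
\end{lemma}

\begin{proof}
We first work near radius $1$ and then rescale. For $x$ close to $x_*$, set
\[
 \Gamma_1=\frac8{3\alpha x^3}-\frac43,\qquad S=1+\frac{x\Gamma_1}2,\qquad\Delta=(1-x)\Gamma_1-\frac{x^2\Gamma_1^2}4 .
\]
Then $\Gamma(1)=\Gamma_1$ and $\Theta(1)=(1-x)\Gamma_1$. Let $\Upsilon(\tau)=1/\lambda-\alpha\tau/\Gamma$, so that $N'(t)=\Upsilon'(\tau_0+t)+\alpha/\Gamma_0$. Differentiation gives
\begin{align*}
 \Upsilon'(1)+\alpha/\Gamma_1&=\Gamma_1^{-2}\bigl(4x^{-2}-2\alpha\bigr)>0,\\
 \Upsilon''(1)&=\Gamma_1^{-3}\bigl(16x^{-3}-\alpha(6\Gamma_1+8)\bigr)=0,\\
 \Upsilon'''(1)&=6\Gamma_1^{-4}\bigl(16x^{-4}-\alpha(\Gamma_1^2+8\Gamma_1+8)\bigr).
\end{align*}
At $x=x_*$, the relation $\alpha x(1+x)=4$ yields
\begin{gather*}
 \Gamma_1=\frac{2(1-x)(1+2x)}{3x^2},\qquad\Delta=\frac{\Gamma_1(1-x)(5-2x)}6,\\
 \Upsilon'''(1)=-\frac{8\alpha(1-x)}{3x^4\Gamma_1^4}\bigl(1-6x-6x^2+2x^3\bigr).
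\end{gather*}
The first two quantities are positive. The third is positive exactly when $x_*>x_c$, that is, when $\alpha<\alpha_c$. Fix $x<x_*$ so close to $x_*$ that all three remain positive.

Let $\Xi=\sqrt{\Delta+S^2}$. On $(0,S)$,
\[
 (\Xi-\tau)^3\,\Upsilon''(\tau)=2\Bigl(\frac{S-\tau}{\Xi-\tau}\Bigr)^{-3}+\alpha\Bigl(\frac{\Xi+\tau}{\Xi-\tau}\Bigr)^{-3}-\alpha .
\]
Both fractions are positive affine functions of $1/(\Xi-\tau)$, so the right side is strictly convex in that variable. It crosses zero upwards at $\tau=1$. Hence $\Upsilon''>0$ on $(1,S)$, and $\Upsilon''<0$ just below $1$. For $\tau_0<1$ close to $1$, the hypotheses of Proposition~\ref{prop:jump} hold.

Now let $\tau_0\uparrow1$. By \eqref{eq:maxwell}, the chord of $\Upsilon$ over $[\tau_0,\tau_1]$ has slope less than $\Upsilon'(\tau_0)$. Strict convexity on $(1,S)$ forces $\tau_1\to1$. Since $\min N'\le q_*<N'(0)$, we also have $E_0/\tau_0^2\to w(x)>w(x_*)$.

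By Lemma~\ref{lem:ode}, for $\tau_0$ close enough to $1$ there is $c>0$ with $\bar E(c\tau_0)=c^2E_0$ and $c\tau_1<\tau_*$. Multiplying $u,v,a,b$ by $\sqrt c$ and $\rho$ by $c$ multiplies $\cV_K$ by $c$. Equation \eqref{eq:ode} has the same invariance. So Proposition~\ref{prop:jump} gives the claim with $c\tau_0$, $c\tau_1$ and $c^2E_1$.
\end{proof}

\subsection{Near the interpolation threshold}

\begin{proposition}
\label{prop:second}
Let $s\ge1$ and $\alpha=2s+\delta$ with $0<\delta\le1$. With high probability there is a bounded $Y$ of rank $s$ with $\|y_\perp-T(Y)\|^2\le19s\,e^{-s/(3\delta)}$.
\end{proposition}

\begin{proof}
Put $\Delta=e^{-s/(3\delta)}$, $\varrho=1-\Delta$ and $\bar y=\sqrt{s/2}\,y_\perp/\|y_\perp\|$. Let $Y=UV^\top/\sqrt s$ for independent uniform orthonormal $s$-frames $U,V$. Let $\mathcal L_Y$ be the density of $N(\sqrt d\,\bar y,\Delta I_m)$ with respect to $N(0,I_m)$, evaluated at $\sqrt d\,T(Y)$. Let $\mathcal L$ be its average over $Y$. With $u=\langle Y,Y'\rangle$, a Gaussian integral gives
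\[
 \E\,\mathcal L_Y\mathcal L_{Y'}=(1-\varrho^2u^2)^{-m/2}\exp\Bigl(\frac{sd\,u}{2(1+\varrho u)}\Bigr).
\]
The matrices $Z_1=U^\top U'$ and $Z_2=V^\top V'$ have densities $d^{O(1)}\det(I-Z_iZ_i^\top)^{(d-2s-1)/2}$. Since $2s|u|\le\|Z_1\|^2+\|Z_2\|^2$, the AM--GM inequality bounds their joint density by $d^{O(1)}(1-|u|)^{s(d-2s-1)}$. For $0\le u<1$,
\[
 \log(1-u)-\Bigl(1+\frac\delta{2s}\Bigr)\log(1-\varrho^2u^2)+\frac u2
 \le u\Bigl(-\log2+\frac\delta{2s}\log\frac1\Delta+\frac12\Bigr)\le0 .
\]
Here we used $\log(1-u)-\log(1-\varrho^2u^2)\le-\log(1+u)\le-u\log2$ and $-\log(1-\varrho^2u^2)\le u\log(1/\Delta)$. Therefore $\E\mathcal L^2\le e^{o(d)}$.

Under the law with density $\mathcal L$, the variable $f=\min_Y\|T(Y)-\bar y\|$ is at most $\sqrt{\alpha\Delta}+\eps$ with high probability, for any $\eps>0$. By the Cauchy--Schwarz inequality, this event has probability $e^{-o(d)}$ under the original law. Since $f$ is $d^{-1/2}$-Lipschitz in $\sqrt d\,T$, \ref{T1} gives $f\le\sqrt{\alpha\Delta}+2\eps$ with high probability. Multiply the minimizer by $\sqrt{2/s}\,\|y_\perp\|$, and use $2\alpha^2/s\le18s$.
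\end{proof}

\section{Proof of the main theorems}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Part (a) follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:regular}.

For (b), run Hessian descent on $(T,y_\perp)$ from a small radius to $\tau_*$. Output $X=X_\sigma(H,uv^\top)$ with $H$ as in Lemma~\ref{lem:reduction}(iii), factored as
\[
 L=\begin{bmatrix}I&0\\X_{21}X_{11}^{-1}&u\end{bmatrix},\qquad
 R^\top=\begin{bmatrix}X_{11}&X_{12}\\0&\sigma v^\top\end{bmatrix}.
\]
The bound on $\err$ follows from Proposition~\ref{prop:hd} and Lemma~\ref{lem:ode}. The procedure consists of boundedly many well-conditioned least-squares solves, matrix--vector products, and normalizations by numbers that are bounded below with high probability. It is therefore $O(1)$-Lipschitz in $\|\cA\|_\inj$ and $\|\xi\|$. So it is stable with $\ell_d=O(d^{-1/2})$.

Given $\widehat X$, run the same procedure with $\widehat X$ in place of $X^\star$, and with the observable vector $\xi-\cA(\widehat X-X^\star)/\sigma$ in place of $\xi$. Rotations within $O(\sigma)$ of the identity align the singular subspaces of $\widehat X$ and $X^\star$. Since $\cA$ is bounded below on $\cT$, the projection $\Pi$ moves by $O(\sigma)$. By \eqref{eq:chart}, $\widehat X-X^\star$ is within $O(\sigma^2)$ of $\cT$. In suitable bases, the new reduced data are thus within $O(\sigma)$ of $(T,y_\perp)$, and the last sentence of Proposition~\ref{prop:hd} applies.
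\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\tau_0,\tau_1,E_1$ from Lemma~\ref{lem:cusp}. Choose a positive solution $E$ of \eqref{eq:ode} on $[\tau_1,\tau_*]$ with $E_1<E(\tau_1)<\bar E(\tau_1)$. By uniqueness of solutions, $3\gamma:=\ALG(\alpha)-E(\tau_*)>0$.

Let $\eps>0$ be small. By Proposition~\ref{prop:hd}, with high probability some pair $(u,v)$ of radius $\tau_0$ has loss at most $\bar E(\tau_0)+\eps$. One of the pairs $(\pm u,v)$ has loss at least $\|y_\perp\|^2>\bar E(\tau_0)$. By connectedness, we may choose $(u,v)$ with loss within $\eps$ of $\bar E(\tau_0)$.

Apply Lemma~\ref{lem:uniform} to the parent $(u,v,\rho)$, with $\rho=y_\perp-T(uv^\top)$ and $T^0=T$. This parent depends on $T$, which is permitted because the bound is uniform. We have $\rho-F^i(a,b)=y_\perp-T((u+a)(v+b)^\top)$. By Lemma~\ref{lem:cusp} and Markov's inequality, some child gives a pair of radius $\tau_1$ and loss at most $E(\tau_1)$, with probability at least $1-C\sqrt{\log K/K}-o(1)$. Since $K$ is arbitrary, this holds with high probability.

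Continue from that pair with Proposition~\ref{prop:hd}. It reaches radius $\tau_*$ with loss at most $\ALG(\alpha)-2\gamma$. Lemma~\ref{lem:reduction}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
The first bound follows from Proposition~\ref{prop:lowerwide} and Lemma~\ref{lem:regular}. The second follows from Proposition~\ref{prop:second} and Lemma~\ref{lem:reduction}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Work on the event where $\|\cA\|_\inj+\|\xi\|\le C$ and Lemma~\ref{lem:reduction}(i) holds. For $Z=[L^\top,R^\top]^\top$, the lifting identity of \cite{czz} gives
\[
 \|ZZ^\top\|^2=\|L^\top L-R^\top R\|^2+4\|LR^\top\|^2 .
\]
So the sublevel sets of $\Phi_n$ are bounded uniformly in $d$. For bounded $Z,Z'$ and two data sets in this event,
\[
 \|\nabla\Phi_n(Z;\mathcal D)-\nabla\Phi_n(Z';\mathcal D')\|\le C\|Z-Z'\|+Cd^{-1/2}\|\mathcal D-\mathcal D'\| .
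\]
For small $\eta$, the objective therefore decreases along the iterates, and they stay bounded. By induction, $Z_t$ is $e^{C\eta t}d^{-1/2}$-Lipschitz in $\mathcal D$. Hence the iterate at $t=\lfloor c\,\eta^{-1}\log d\rfloor$ is stable when $c<1/(2C)$. Apply \eqref{eq:ratio}, together with Theorem~\ref{thm:gap} and Theorem~\ref{thm:alg}(a) for $\eps=\gamma/2$, or with Theorem~\ref{thm:width}. Earlier iterates have objective values at least as large.
\end{proof}

\section{Conclusion}

Surplus columns turn noisy matrix sensing into an optimization problem that stable algorithms cannot always solve, even when they are given the target. With one surplus column, their limit is exactly $\ALG(\alpha)$, and it lies strictly above the minimum for $2<\alpha<\alpha_c$. At every fixed width $k>r$, the ratio to the minimum is unbounded near the interpolation threshold.

The results concern square Gaussian designs and small noise. They do not exclude unstable algorithms. In particular, they do not cover gradient descent beyond time $c\log d$, or started from exact singular vectors of the noise. For $\alpha\ge\alpha_c$, the inflection used in Lemma~\ref{lem:cusp} is no longer available. We conjecture that Hessian descent is then asymptotically optimal, which would make $\alpha_c$ a sharp computational threshold, but we have not proved this.

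\appendix

\section{Overlaps and residuals in the planted model}
\label{app:bayes}

We prove Lemma~\ref{lem:bayes}. On the product of the two spheres, the posterior has density proportional to $e^{\mathsf H}$, where
\[
 \mathsf H(a,b)=\sqrt{qd}\,a^\top Gb-\frac{\|B\phi(a,b)\|^2}{2\Delta}+\sqrt{\beta_1d}\,h_1\cdot a+\sqrt{\beta_2d}\,h_2\cdot b .
\]
Given the data, the truth $(a^0,b^0)$ and the samples $(a^l,b^l)$ are independent and identically distributed. Below, $\E$ also averages over the samples, and $\phi^l=\phi(a^l,b^l)$.

\paragraph{Concentration of the overlaps.}
Let $(\beta_1,\beta_2)$ range over a compact box in $(0,\infty)^2$. In this paragraph, $o(1)$ means convergence in $L^1$ after integration over the box. The first derivatives in \ref{T4} are bounded, so the integral of $\E\|\Cov(a)\|^2$ over the box is $O(1/d)$. It follows that both $a^1\cdot a^2$ and $\hat a\cdot a^0$ equal $\|\hat a\|^2+o(1)$.

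Let $f=d^{-1}\log\int e^{\mathsf H}$. Its conditional law given the truth does not depend on the truth, by rotation invariance. By \ref{T1} and \ref{T2}, its variance is $O(1/d)$. With the truth and the noise fixed, put $\theta=\sqrt{\beta_1}$. Then $f+\lambda_0\theta^2$ is convex in $\theta$, and
\[
 \partial_\theta f=2\theta\,\hat a\cdot a^0+g_1\cdot\hat a/\sqrt d .
\]
Comparing the derivative of a convex function with its difference quotients gives $\partial_\theta f-\E\partial_\theta f=o(1)$. Since $\nabla_{g_1}\hat a=\theta\sqrt d\Cov(a)$, the last inequality in \ref{T1} gives $g_1\cdot\hat a/\sqrt d=\theta(\lambda_0-\|\hat a\|^2)+o(1)$. Thus $\partial_\theta f=\theta(\lambda_0+\|\hat a\|^2)+o(1)$, and $a^1\cdot a^2$ concentrates.

The same argument applies to $b$. Shrinking the box slowly to $(\beta,\beta)$ gives the required sequence. Pass to a subsequence on which $a^1\cdot a^2\to t_1$ and $b^1\cdot b^2\to t_2$.

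\paragraph{Integration by parts in $B$.}
By \eqref{eq:kernel}, $\|\phi^l\|^2=\Omega:=S^2-\tau_0^2$, and $\phi^l\cdot\phi^{l'}\to\omega:=(\tau_0+t_1)(\tau_0+t_2)-\tau_0^2$ for $l\ne l'$. Let $\chi,\chi'$ be bounded feature vectors, with matrix parts of bounded rank, that depend on the truth and on the first $j$ samples. Write $[\chi,\chi']=d^{-1}\E(B\chi\cdot B\chi')$. Gaussian integration by parts, given the truth, yields
\begin{equation}
 [\chi,\chi']=\alpha\,\chi^\top\mathsf C\chi'
 -\frac1\Delta\sum_{l=1}^j(\chi^\top\mathsf C\phi^l)\,[\phi^l,\chi']
 +\frac j\Delta(\chi^\top\mathsf C\phi^{j+1})\,[\phi^{j+1},\chi']+o(1).
 \label{eq:ibp}
\end{equation}
The scalar products here have been replaced by their deterministic limits. This is justified by concentration of the overlaps and by the bounded moments of $\|B\chi\|/\sqrt d$.

Take $\chi=\phi^1$ and $\chi'=\phi^0$. Since $\Gamma_0=\Delta+\Omega$, equation \eqref{eq:ibp} reads
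\[
 [\phi^1,\phi^0]=\frac{\alpha\omega\Delta}{\Gamma_0}-\frac{\Omega-\omega}\Delta[\phi^1,\phi^0]+o(1).
\]
By exchangeability, for $l\ne l'$,
\begin{equation}
 [\phi^l,\phi^{l'}]\to\Delta^2\zeta,\qquad\zeta:=\frac\alpha{\Gamma_0-\omega}-\frac\alpha{\Gamma_0}\ge0 .
 \label{eq:zeta}
\end{equation}

\paragraph{The fixed-point equation.}
Let $a_\perp=a^1-(a^1\cdot a^0)a^0/\lambda_0$ and $\dot\phi=(\sqrt{\tau_0}\,a_\perp,0,a_\perp b^{0\top})$. Integrate by parts on the sphere in the variable $a^0$, given the data and $a^1$. Since $a_\perp\perp a^0$,
\[
 \frac{d-1}{d\lambda_0}\,\E\,a^1\cdot a^0
 =\frac1d\,\E\,a_\perp\cdot\nabla_a\mathsf H(a^0,b^0)
 =\sqrt{\frac{\beta_1}d}\,\E\,g_1\cdot a_\perp+\sqrt{\frac qd}\,\E\,a_\perp^\top Wb^0-\frac{[\dot\phi,\phi^0]}\Delta .
\]
We have $a_\perp\cdot(a^1-a^2)\to\lambda_0-t_1$. By Gaussian integration by parts, the first two terms on the right tend to $\beta(\lambda_0-t_1)$ and $qt_2(\lambda_0-t_1)$. For the third, note that $\dot\phi\perp\phi^0$ and $\dot\phi\cdot(\phi^1-\phi^2)\to(\lambda_0-t_1)(\tau_0+t_2)$. Equations \eqref{eq:ibp} and \eqref{eq:zeta} give
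\[
 \frac{t_1}{\lambda_0}=(\lambda_0-t_1)\bigl(\beta+qt_2+\zeta(\tau_0+t_2)\bigr).
\]
The same equation holds with $t_1$ and $t_2$ exchanged. Hence $0<t_1,t_2<\lambda_0$, and
\[
 \frac1{\lambda_0-t_1}-\frac1{\lambda_0-t_2}=(q+\zeta)(t_2-t_1).
\]
This forces $t_1=t_2=t$. Then $\zeta=\zeta(\tau)$ and $N(t)=\beta+qt$.

\paragraph{The residual.}
Write $\lambda=\lambda(\tau)$ and $\Theta=\Theta(\tau)$. Apply \eqref{eq:ibp} with $\chi=\phi(a^1,b^2)-\phi^3$, and with $\chi'$ equal to $\phi^4$ or $\phi(a^4,b^5)$. By \eqref{eq:kernel}, the products of $\chi$ with $\phi^1,\phi^2,\phi^3$ tend to $\tau\lambda$, $\tau\lambda$ and $-2\tau\lambda-\lambda^2$. Its products with $\chi'$ and with all other $\phi^l$, including $\phi^0$, tend to zero. Therefore
\[
 [\phi(a^1,b^2),\chi']=\Bigl(1+\frac{\lambda^2}\Delta\Bigr)[\phi^3,\chi']+o(1)=\frac\Theta\Delta\,[\phi^3,\chi']+o(1).
\]
The posterior mean of $\phi(a^1,b^2)$ is $\phi(\hat a,\hat b)$. Using the last identity twice, together with \eqref{eq:zeta},
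\[
 \E\|B\phi(\hat a,\hat b)\|^2/d\to\Theta^2\zeta(\tau).
\]

Finally, let $Z=\hat a^\top W\hat b/\sqrt d$. Write $Z$ and $Z^2$ as averages over two and four samples, and integrate by parts in $W$. The product $(a^1\cdot a^l)(b^2\cdot b^l)$ tends to $\lambda_0t$ for $l=1,2$, and to $t^2$ otherwise. This gives
\[
 \E Z=2\sqrt q\,t\lambda+o(1),\qquad\E Z^2=2\sqrt q\,t\lambda\,\E Z+o(1).
\]
So $\hat a^\top G\hat b/\sqrt d$ converges in $L^2$ to $\sqrt q\,(t^2+2t\lambda)=\sqrt q\,(\Theta_0-\Theta)$. The first term of $\mathcal R_q(\hat a,\hat b)$ therefore has mean tending to $q\Theta^2$. Adding the two terms proves \eqref{eq:fixed}. \qed

\end{document}
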